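# Learning Item-wise Scoring Functions: Convex Losses, Index Rules and the Cost of Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex surrogate losses for scoring functions that see one item at a time, when relevance grades take finitely many values and are drawn independently from laws determined by each item's features. For every evaluation metric, we show that any worst-case guarantee of a convex loss, pairwise or listwise, is matched up to an arbitrarily small error by sorting on a fixed function of each item's grade probabilities. For monotone metrics, a consistent convex loss exists if and only if the effect of an adjacent swap factors through two functions of the grade. Otherwise, optimal scoring is NP-hard. The Normalized Discounted Cumulative Gain (NDCG), with at least three grades and three items, has no consistent convex loss, even on i.i.d. lists. Regression on the *square root* of the gain attains a fraction $1/\sqrt M$ of the optimal NDCG, where $M$ is the largest gain. For a fixed cutoff and growing lists, this constant is the best possible among all convex losses.

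## 1. Introduction

Most learned rankers compute a feature vector for each query-document pair, apply one real-valued function to each vector, and sort. The training loss may involve the whole list, but a feature vector receives the same score wherever it occurs. We call such scoring functions *item-wise*.

The consistency theory of listwise metrics mostly concerns a larger class, in which the scores of each list can be chosen freely. In that setting, Buffoni et al. (2011) showed that order-preserving losses are consistent for metrics that have a standardization function. The Discounted Cumulative Gain (DCG) and the NDCG have one (see also Cossock & Zhang, 2008; Ravikumar et al., 2011), while the Average Precision (AP) and the Expected Reciprocal Rank (ERR) do not. Calauzènes et al. (2012) extended the negative results to all convex losses. Calauzènes & Usunier (2020) proved that a suitable regression is consistent whenever a convex loss is. These analyses treat one list at a time, which is no longer possible when lists share scores.

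We determine which metrics convex losses can learn with item-wise scores, and we bound what they can achieve on the others. Except in Section 5.4, we assume that grades are conditionally independent, each with a law determined by its item. Guarantees are worst-case over distributions and over sequences that minimize the surrogate risk. They are measured against the best *item-wise* scoring function, so our negative results are not due to a weak hypothesis class. There are three main results.

1. For any metric, any guarantee of a convex loss is matched, up to an arbitrarily small error, by an *index rule*: estimate each item's grade probabilities, apply a fixed function, and sort (Theorem 1).
2. A monotone metric has a consistent convex loss if and only if it has a *standard pair*, an explicit algebraic property. A weighted squared loss is then consistent. Otherwise, optimal scoring is NP-hard (Theorem 4).
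3. For the NDCG with a fixed cutoff and grades $0,\dots,L$, the best ratio guaranteed by a convex loss tends to $(2^L-1)^{-1/2}$ as lists grow, and regression on $\sqrt{2^y-1}$ attains it (Theorem 6). With at least three grades and three items, consistency is impossible even for i.i.d. lists (Theorem 8).

The usual classification is thus reversed: the AP and the ERR have consistent convex losses, and the graded NDCG has none. The positive half comes from independence and is known in substance. It is a form of the probability ranking principle (Robertson, 1977); see Duchi et al. (2013) for the ERR and Pu et al. (2026) for binary metrics.

Item-wise scores are standard in the study of pairwise criteria on i.i.d. samples (Clémençon et al., 2008), where Uematsu & Lee (2015) found optimal scores that are ratios of expectations. Theorem 4 shows that this form is forced for arbitrary monotone listwise metrics. Wang et al. (2013) study the NDCG of fixed item-wise functions on long i.i.d. lists. Struminsky et al. (2018) give guarantees for inconsistent quadratic surrogates, whereas Theorem 1 limits all convex losses on scores.

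Section 2 sets up the model. Sections 3 and 4 treat approximate and exact consistency, and Section 5 applies them to common metrics.

## 2. Framework

**Notations** Lists have length $n\ge2$, and grades lie in $\mathcal Y=\{0,\dots,L\}$ with $L\ge 1$. The simplex of laws on $\mathcal Y$ is $\Delta\subset\mathbb R^{L+1}$, and $e_a$ is the point mass at $a$. For a tuple $\mathbf z$ and $\pi\in\mathfrak S_n$, we write $\mathbf z^\pi=(z_{\pi(1)},\dots,z_{\pi(n)})$. Functions of grades are extended multilinearly to vectors of $\mathbb R^{L+1}$. On laws, this extension is the expectation under independent draws.

**Basic Definitions** A *metric* is a function $G:\mathcal Y^n\to[0,1]$ of the grades read from the top of the ranking. Larger values are better, and unnormalized metrics are rescaled. We put $G^*(\mathbf p)=\max_\pi G(\mathbf p^\pi)$ for $\mathbf p\in\Delta^n$.

**Definition 1** *A* problem *consists of a finite set $\mathcal X$ of items, a map $\eta:\mathcal X\to\Delta$, and a random list $\mathbf X\in\mathcal X^n$. Given $\mathbf X$, the grades $Y_i$ are independent with laws $\eta(X_i)$.*

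An item stands for a feature vector, so it may occur in many lists. The *value* of $f:\mathcal X\to\mathbb R$ is $\mathcal V(f)=\mathbb E[G(\mathbf Y^\pi)]$, where $\pi$ sorts the scores $f(X_i)$ in decreasing order and breaks ties uniformly at random. Let

$$\mathcal V^*=\max_f\mathcal V(f),\qquad \mathcal V^B=\mathbb E\Big[\max_\pi\mathbb E[G(\mathbf Y^\pi)\mid \mathbf X]\Big].$$

The Bayes value $\mathcal V^B\ge\mathcal V^*$ is that of the best ranker that sees the whole list.

**Surrogate Losses and Guarantees** A *convex loss* is a function $\Psi:\mathbb R^n\times\mathcal Y^n\to\mathbb R_+$ that is convex in its first argument. We assume neither symmetry nor smoothness. Its risk and excess risk are

$$\mathcal R(f)=\mathbb E\big[\Psi\big((f(X_1),\dots,f(X_n)),\mathbf Y\big)\big],\qquad \mathcal E(f)=\mathcal R(f)-\inf\mathcal R .$$

A sequence $(f_m)$ is *minimizing* if $\mathcal E(f_m)\to0$.

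**Definition 2** *Let $\rho\in[0,1]$ and $\gamma\ge0$. A loss has the* guarantee $(\rho,\gamma)$ *if, for every problem and every minimizing sequence,*

$$\liminf_m\mathcal V(f_m)\ge\rho\,\mathcal V^*-\gamma .$$

*It is* consistent *if it has the guarantee $(1,0)$.*

## 3. Convex Losses and Index Rules

A listwise loss can adapt an item's score to the lists in which that item tends to appear. An index rule cannot. Our first theorem shows that this ability brings nothing in the worst case.

Given $(\rho,\gamma)$, call $\mathbf p\in\Delta^n$ *good* if $G(\mathbf p)\ge\rho\,G^*(\mathbf p)-\gamma$, and *bad* otherwise.

**Theorem 1** *Let $G$ be any metric, and suppose that some convex loss has the guarantee $(\rho,\gamma)$. Then:*

1. *Every finite $T\subset\Delta$ has a linear order for which all non-increasing tuples of $T^n$ are good.*
2. *For every $\varepsilon>0$ there is a function $I:\mathbb R^{L+1}\to\mathbb R$ such that, for every problem and every $\hat\eta:\mathcal X\to\mathbb R^{L+1}$,*

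$$\mathcal V(I\circ\hat\eta)\ \ge\ \rho\,\mathcal V^B-\gamma-\varepsilon-4\sum_{i=1}^n\mathbb E\|\hat\eta(X_i)-\eta(X_i)\|_1 .$$

The last term tends to zero with the excess risk of least-squares regression on the vectors $e_{Y_i}$. The resulting method has the architecture of McRank (Li et al., 2007), with an index fitted to the metric. It even competes with $\mathcal V^B$ rather than $\mathcal V^*$.

The proof uses two lemmas. The first provides approximate minimizers that vary continuously.

**Lemma 2** *Let $\varphi_1,\dots,\varphi_J:\mathbb R^d\to\mathbb R_+$ be convex. For $\mu\in\mathbb R_+^J$ put $R_\mu=\sum_j\mu_j\varphi_j$, and for $\lambda>0$ let $f_{\lambda,\mu}$ be the minimizer of $R_\mu(f)+\lambda\|f\|^2$. Then $f_{\lambda,\mu}$ is continuous in $\mu$. If $\lambda_m\to0$ and $\mu_m\to\mu$, then $R_\mu(f_{\lambda_m,\mu_m})\to\inf R_\mu$.*

The second adds two features to the items. They are useless for reducing any convex risk, yet each of them encodes a ranking of almost every list.

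**Lemma 3** *For every problem $P$ and every $N>n$, there is a problem $P_N$ such that, for every convex loss:*

1. *$\mathcal V^*(P_N)\ge\mathcal V^B(P)-n/N$.*
2. *Every minimizing sequence of $P$ gives a minimizing sequence of $P_N$ with the same values.*
3. *If $P$ has a minimizing sequence with $f_m(X_1)\ge\dots\ge f_m(X_n)$ almost surely, then $P_N$ has a minimizing sequence whose values are at most $\mathbb E[G(\mathbf Y)]+n/N$.*

*Proof of Theorem 1* Suppose that the first point fails for $T$. Let $\mathcal B$ be the set of bad tuples of $T^n$, and for $f\in\mathbb R^T$ put

$$\mathcal B(f)=\{\mathbf p\in\mathcal B: f(p_1)\ge\dots\ge f(p_n)\}.$$

This set is never empty, since the order induced by $f$ can be refined to a linear order.

Each law $\mu$ on $\mathcal B$ defines a problem in which $\mathcal X=T$, $\eta$ is the identity and $\mathbf X\sim\mu$. Its risk has the form $R_\mu$ of Lemma 2. Fix $\lambda>0$, and map $\mu$ to the set of laws supported on $\mathcal B(f_{\lambda,\mu})$. This correspondence has non-empty convex values. Its graph is closed, because $f_{\lambda,\mu}$ is continuous in $\mu$ and weak inequalities pass to the limit. By Kakutani's (1941) theorem, such a correspondence on a simplex has a fixed point. So there is a law $\mu_\lambda$ supported on $\mathcal B(f_{\lambda,\mu_\lambda})$.

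Choose $\lambda_m\to0$ such that $\mu_{\lambda_m}$ converges to some $\mu$. By Lemma 2, $f_m=f_{\lambda_m,\mu_{\lambda_m}}$ is minimizing for the problem $P$ defined by $\mu$. For large $m$, the support of $\mu$ lies in that of $\mu_{\lambda_m}$, hence in $\mathcal B(f_m)$. Points 1 and 3 of Lemma 3, together with the guarantee on $P_N$, give

$$\mathbb E_\mu[G(\mathbf p)]+n/N\ \ge\ \rho\big(\mathbb E_\mu[G^*(\mathbf p)]-n/N\big)-\gamma .$$

Letting $N\to\infty$ contradicts the fact that $\mu$ is supported on bad tuples.

For the second point, let $T$ be an $\varepsilon/(2n)$-net of $\Delta$ in the $\ell_1$ norm, ordered as in the first point. Let $t(z)$ be a point of $T$ nearest to $z$, and let $I(z)$ be the number of points below $t(z)$. Then

$$\|t(\hat\eta(x))-\eta(x)\|_1\le\varepsilon/(2n)+2\|\hat\eta(x)-\eta(x)\|_1 .$$

Sorting by $I\circ\hat\eta$ arranges the laws $t(\hat\eta(X_i))$ in a good tuple. Both $G$ and $G^*$ are $1$-Lipschitz on $\Delta^n$ for the distance $\sum_i\|p_i-p_i'\|_1$. Replacing the rounded laws by the true ones and taking expectations gives the bound. □

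*Proof of Lemma 2* The minimizer exists and is unique by strong convexity. It is locally bounded in $\mu$, since $\lambda\|f_{\lambda,\mu}\|^2\le R_\mu(0)$. As $\mu'\to\mu$, every limit point of $f_{\lambda,\mu'}$ minimizes the objective at $\mu$, which proves continuity.

For $\tau\in(0,1)$ we eventually have $\mu_m\ge(1-\tau)\mu$ coordinatewise. Hence, for every $f$,

$$(1-\tau)R_\mu(f_{\lambda_m,\mu_m})\le R_{\mu_m}(f)+\lambda_m\|f\|^2\longrightarrow R_\mu(f).$$

Take the infimum over $f$ and let $\tau\to0$. □

*Proof of Lemma 3* Let $\sigma_{\mathbf x}(i)$ be the rank of the $i$-th entry in a Bayes-optimal ranking of the list $\mathbf x$. The items of $P_N$ are the triples $(x,t,t')\in\mathcal X\times\mathbb Z_N^2$, with grade law $\eta(x)$. To draw a list, draw $(\mathbf X,\mathbf Y)$ from $P$ and an independent uniform pair $(U,U')\in\mathbb Z_N^2$. The $i$-th item is

$$\big(X_i,\ U+\sigma_{\mathbf X}(i),\ U'+i\big),$$

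and its grade is $Y_i$. We represent $\mathbb Z_N$ by $\{0,\dots,N-1\}$.

The score $-t$ gives the Bayes ranking whenever $U+n<N$. This event is independent of $(\mathbf X,\mathbf Y)$ and has probability $1-n/N$, which proves point 1.

Given $(\mathbf X,\mathbf Y)$, the $i$-th item is uniform on $\{X_i\}\times\mathbb Z_N^2$. By Jensen's inequality, averaging a scoring function over $(t,t')$ does not increase its risk. A function of $x$ alone has the same risk and value in both problems. The infimal risks therefore agree, and point 2 follows.

For point 3, use the scores $f_m(x)-\tau_mt'$, where $\tau_m>0$ is small enough to change the risk by less than $1/m$. When $U'+n<N$, these scores decrease strictly along the list. □

The cyclic shifts are in the spirit of gap instances for ordering problems (Guruswami et al., 2008). Continuity of minimizers was used against exact consistency by Calauzènes et al. (2012) and Calauzènes & Usunier (2020). The fixed point makes every list in the support bad at once, so that nothing is lost in $\rho$ or $\gamma$.

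## 4. Standardization for Item-wise Scoring

We now characterize exact consistency. For $k<n$ and a context $\mathbf y\in\mathcal Y^{n-2}$, the effect of an adjacent swap is

$$S_k(a,b;\mathbf y)=G(y_1,\dots,y_{k-1},a,b,y_k,\dots)-G(y_1,\dots,y_{k-1},b,a,y_k,\dots).$$

**Definition 3** *A metric is* monotone *if $S_k(a,b;\mathbf y)\ge0$ whenever $a>b$, and $S_k(L,0;\mathbf y)>0$ for at least one $(k,\mathbf y)$.*

Metrics with cutoffs satisfy this definition.

**Definition 4** *A* standard pair *for $G$ is a pair $u,v:\mathcal Y\to\mathbb R_+$ such that, for some numbers $C_k(\mathbf y)\ge0$ and all $k,a,b,\mathbf y$,*

$$S_k(a,b;\mathbf y)=C_k(\mathbf y)\,\big(u(a)v(b)-u(b)v(a)\big).\tag{1}$$

One can read $u(a)$ and $v(a)$ as the amounts of relevance and irrelevance carried by the grade $a$.

**Theorem 4** *For a monotone metric, the following are equivalent:*

1. *Some convex loss is consistent.*
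2. *$\mathcal V^*=\mathcal V^B$ for every problem.*
3. *The metric has a standard pair $(u,v)$.*

*If they hold, the loss*

$$\Psi(\mathbf s,\mathbf y)=\sum_{i=1}^n u(y_i)(1-s_i)^2+v(y_i)s_i^2\tag{2}$$

*satisfies $\mathcal V^B-\mathcal V(f)\le \bar C\,(n\bar w)^{3/2}\sqrt{\mathcal E(f)}$, where $\bar C=\max C_k(\mathbf y)$ and $\bar w=\max(u+v)$.*

*If they fail, it is NP-hard to find a scoring function of value $\mathcal V^*$, given a problem with rational probabilities.*

Call $k$ *active* if $S_k$ is not identically zero. Cutting $\{1,\dots,n\}$ after each active $k$ divides the ranks into *blocks*. Let $H$ be the group of permutations that preserve each block; these leave $G$ unchanged. A tuple $\mathbf p\in\Delta^n$ is *strict* if $G(\mathbf p)>G(\mathbf p^\pi)$ for all $\pi\notin H$.

Write $p\succ q$ if some strict tuple has $p$ in an earlier block than $q$. Strictness is an open condition, so $\succ$ is an open subset of $\Delta^2$. The main step is the following lemma.

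**Lemma 5** *If $G$ is monotone and there is no cycle $p_1\succ\dots\succ p_\ell\succ p_1$ with $\ell\ge 1$, then $G$ has a standard pair.*

We first derive the theorem from it.

*Proof of Theorem 4* **(1 ⇒ 2)** Take a minimizing sequence of $P$. Its values are at most $\mathcal V^*(P)$. By Lemma 3 and consistency, they converge to $\mathcal V^*(P_N)\ge\mathcal V^B(P)-n/N$. Let $N\to\infty$.

**(2 ⇒ 3)** Suppose that there is a cycle. By traversing it twice we may assume $\ell\ge2$. Create items $x_1,\dots,x_\ell$ with laws $p_1,\dots,p_\ell$, and put $x_{\ell+1}=x_1$. For each $j$, form a list from $x_j$, $x_{j+1}$ and $n-2$ new items, following a strict tuple that witnesses $p_j\succ p_{j+1}$.

Every ranking of this list with $x_{j+1}$ ahead of $x_j$ is suboptimal. Let $c_j>0$ be the least regret of such a ranking. Every $f$ has $f(x_j)\le f(x_{j+1})$ for some $j$, so $\mathcal V^*<\mathcal V^B$ when the lists are equiprobable. Thus point 2 excludes cycles, and Lemma 5 applies.

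**(3 ⇒ 1)** Put $w=u+v$ and $I(p)=u(p)/w(p)$, with $0/0=0$. By multilinearity, (1) gives

$$S_k(p,q;\mathbf z)=C_k(\mathbf z)\,w(p)w(q)\,\big(I(p)-I(q)\big),\qquad 0\le C_k(\mathbf z)\le\bar C,$$

for all laws $p,q$ and all $\mathbf z\in\Delta^{n-2}$. Any arrangement sorted by $I$ can be reached from any other arrangement by adjacent swaps that do not decrease $G$. It is therefore optimal.

Write $w_i=w(\eta(X_i))$ and $d_i=f(X_i)-I(\eta(X_i))$. Completing the square in (2) gives $\mathcal E(f)=\mathbb E\sum_iw_id_i^2$. Bubble sort turns a ranking produced by $f$ into one sorted by $I$, and swaps each pair at most once. Since $f$ misorders each swapped pair $\{i,j\}$, the swap gains at most $\bar Cw_iw_j(|d_i|+|d_j|)$. The regret on the list is thus at most

$$\bar C\Big(\sum_jw_j\Big)\Big(\sum_iw_i|d_i|\Big)\le\bar C(n\bar w)^{3/2}\Big(\sum_iw_id_i^2\Big)^{1/2}.$$

Jensen's inequality gives the stated bound, and hence consistency.

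**Hardness.** If there is no standard pair, Lemma 5 gives a cycle. By openness, we can take all the laws in the $\ell$ lists above to be rational. Put $c=\min_jc_j$. As is usual in ranking (Duchi et al., 2013), we reduce from minimum feedback arc set, which is NP-hard (Karp, 1972).

Given a loopless digraph, create an item of law $p_1$ for each vertex. For each arc $(x,x')$, create a fresh copy of the $\ell$ lists, now with $x_1=x$ and $x_{\ell+1}=x'$. Make all lists equiprobable.

Consider injective scoring functions. If $f(x)>f(x')$, the new items of this arc can be scored so that its lists have no regret. If $f(x)<f(x')$, their total regret is at least $c$, and $c$ is attained by reversing only a cheapest link. An optimal injective $f$ therefore minimizes the number of backward arcs. Finally, the items within each list are distinct, so the value of any $f$ is the average value of its injective refinements. Every refinement of an optimal $f$ is thus optimal. □

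*Proof of Lemma 5* **Step 1: the symmetries of $G$ are exactly $H$.** Put $\omega_k=\sum_{\mathbf y\in\mathcal Y^n}G(\mathbf y)y_k$. Then

$$\omega_k-\omega_{k+1}=\sum_{\mathbf y\in\mathcal Y^{n-2}}\ \sum_{a>b}(a-b)S_k(a,b;\mathbf y)\ge0,$$

with equality exactly when $k$ is inactive. So the level sets of $\omega$ are the blocks. If $G(\mathbf y^\pi)=G(\mathbf y)$ for all $\mathbf y$, then $\omega_{\pi(k)}=\omega_k$ for all $k$, and hence $\pi\in H$.

**Step 2: an order on generic laws.** Let $\mathbb F$ be the countable field generated by the values of $G$. Choose a countable dense set $\Gamma$ in the interior of $\Delta$ such that the numbers $p(a)$, for $p\in\Gamma$ and $a\ge1$, are algebraically independent over $\mathbb F$. This can be done one coordinate at a time, because only countably many values are excluded at each stage. A polynomial over $\mathbb F$ that vanishes at one tuple of distinct points of $\Gamma$ then vanishes at all tuples of laws.

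Since $\succ$ is acyclic, its restriction to $\Gamma$ extends to a linear order $>$. We claim that *every decreasing $n$-tuple of $\Gamma$ is strict.* Take an optimal arrangement of its points. By Step 1 and the choice of $\Gamma$, this arrangement is strict. Its earlier blocks therefore lie above its later blocks for $\succ$, and hence for $>$. So it differs from the decreasing arrangement by an element of $H$, which proves the claim.

Let $\Gamma'$ consist of the points of $\Gamma$ with at least $n$ points above them and $n$ below. It omits finitely many points, so it is dense. If $p>q$ in $\Gamma'$ and $k$ is active, we can place $p,q$ at ranks $k,k+1$ of a decreasing tuple. Consequently,

$$p\succ q\quad\text{and}\quad S_k(p,q;\mathbf z)>0\ \text{ for some }\mathbf z\in\Delta^{n-2}.\tag{3}$$

**Step 3: all swap forms are proportional.** Let $k,k'$ be active, possibly equal. Choose a point $q$ and contexts $\mathbf z,\mathbf z'$ from distinct points of $\Gamma'$. Take both contexts decreasing, with exactly $k-1$ points of $\mathbf z$ and $k'-1$ points of $\mathbf z'$ above $q$.

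By (3) and the openness of $\succ$, every $p\in\Gamma$ close to $q$ compares with these context points as $q$ does. For such $p\ne q$, Step 2 shows that $S_k(p,q;\mathbf z)$ and $S_{k'}(p,q;\mathbf z')$ are both positive if $p>q$, and both negative otherwise.

These two linear forms in $p$ vanish at the interior point $q$. If they were linearly independent, they would have opposite signs on open subsets of $\Delta$ arbitrarily close to $q$. They are therefore dependent. Dependence is the vanishing of $2\times2$ minors, which are polynomials over $\mathbb F$ in $(q,\mathbf z,\mathbf z')$. So it holds for all laws, and by homogeneity for all $q\in\mathbb R^{L+1}$.

Let $B$ be one of the skew-symmetric matrices $S_k(\cdot,\cdot;\mathbf y)$ with $B(L,0)>0$, and let $A$ be any other. We have shown that $Aq=c(q)Bq$ for some scalar $c(q)$ whenever $Bq\ne0$. If $Bq$ and $Bq'$ are independent, considering $q+q'$ gives $c(q)=c(q')$. If they are dependent and non-zero, we compare both with a third vector, which exists because $B$ has rank at least two. Hence $A=cB$ for a constant $c$, and $c=A(L,0)/B(L,0)\ge0$. Thus

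$$S_k(\cdot,\cdot;\mathbf y)=C_k(\mathbf y)B\quad\text{with }C_k(\mathbf y)\ge0.$$

**Step 4: $B$ has rank two.** This step is essentially the representation of transitive skew-symmetric bilinear preferences by weighted utility (Chew, 1983; Fishburn, 1983). We include the argument.

By (3), $p>q$ in $\Gamma'$ implies $B(p,q)>0$. So no triple in $\Gamma'$ has $B(p,q)$, $B(q,r)$ and $B(r,p)$ all positive. By density, no triple in $\Delta$ does.

Suppose that $B$ has rank at least four, and fix an interior point $q$. The space $E=\{x:B(x,q)=0\}$ has codimension at most one, so it contains $x,x'$ with $B(x,x')=1$. After subtracting multiples of $q$, we may assume that the coordinates of $x$ and of $x'$ sum to zero. For small $\tau>0$, the laws $q+\tau x$, $q+\tau x'$ and $q-\tau(x+x')$ form a forbidden triple, since all three values equal $\tau^2$.

So $B$ has rank two, and its $4\times4$ Pfaffians vanish:

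$$B(a,b)B(L,0)=B(a,0)B(L,b)-B(b,0)B(L,a).$$

The functions $u(a)=B(a,0)$ and $v(a)=B(L,a)/B(L,0)$ are non-negative by monotonicity, and they satisfy (1). □

## 5. Special Cases

Let $g(a)=2^a-1$ and $M=g(L)$. For a cutoff $K\ge1$, put $D_k=1/\log_2(1+k)$ if $k\le K$, and $D_k=0$ otherwise. Let $\bar D=\sum_{k\le n}D_k$ and $\delta_k=D_k-D_{k+1}$.

### 5.1. Discounted Cumulative Gain, Expected Reciprocal Rank and Average Precision

For the DCG $\sum_kD_kg(y_k)$, we have $S_k=\delta_k(g(a)-g(b))$, so $(g,M-g)$ is a standard pair.

The ERR is $\sum_k\frac1kR(y_k)\prod_{j<k}(1-R(y_j))$, with $R=g/2^L$. Here

$$S_k(a,b;\mathbf y)=\frac{R(a)-R(b)}{k(k+1)}\prod_{j<k}(1-R(y_j)),$$

so $(R,1-R)$ is a standard pair. Every monotone metric on binary grades, including the AP, has the standard pair $u(a)=a$, $v(a)=1-a$.

In these examples $u+v$ is constant and the index is an expectation. A true ratio arises when a user scanning the list is satisfied by grade $a$ with probability $u(a)$, gives up with probability $v(a)$, and otherwise continues. The probability of satisfaction obeys (1) with $C_k(\mathbf y)=\prod_{j<k}(1-u(y_j)-v(y_j))$. This recovers the ratio index of cascade models (Kempe & Mahdian, 2008).

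### 5.2. Normalized Discounted Cumulative Gain

The NDCG divides the DCG by its maximum $Z(\mathbf y)$ over all rankings, with $0/0=0$. The normalizer makes the trade-off between grades depend on the rest of the list. The next theorem measures the cost of this dependence.

**Theorem 6** *Consider the NDCG with cutoff $K$ and $L\ge 2$.*

1. *For every $n$, the loss $\Psi(\mathbf s,\mathbf y)=\sum_i\big(s_i-\sqrt{g(y_i)}\big)^2$ satisfies, on every problem,*
$$\mathcal V(f)\ge M^{-1/2}\Big(\mathcal V^B-\bar D\sqrt{2\,\mathcal E(f)}\Big).$$
2. *For fixed $K$ and $\rho>M^{-1/2}$, and all sufficiently large $n$, no convex loss has the guarantee $(\rho,0)$.*

The optimal ratio is about $0.577$ with three grades and $0.258$ with five. The first point rests on a comparison that holds in every list.

**Lemma 7** *Let $Y_1,\dots,Y_n$ be independent, and put $r_i=\mathbb E[g(Y_i)/Z(\mathbf Y)]$ and $I_i=\mathbb E\sqrt{g(Y_i)}$. For all $i\ne j$, there is $\beta_{ij}\in[0,1]$ such that*

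$$\sqrt M\,r_i-r_j\ge\beta_{ij}(I_i-I_j).$$

*Proof of Theorem 6* Condition on the list. The value of a ranking $\pi$ is $\sum_kD_kr_{\pi(k)}$. Put $d_i=f(X_i)-I_i$, so that $\mathcal E(f)=\mathbb E\|\mathbf d\|_2^2$. If $f(X_i)\ge f(X_j)$, then $I_i-I_j\ge-\sqrt2\|\mathbf d\|_2$, and Lemma 7 gives

$$r_j\le\sqrt M\,r_i+\sqrt2\|\mathbf d\|_2 .$$

This also holds for $j=i$. Let $\pi$ sort the scores. Among the entries of rank $k$ or later, one has $r_j$ at least as large as the $k$-th largest value $r_{(k)}$. Thus $r_{(k)}\le\sqrt M\,r_{\pi(k)}+\sqrt2\|\mathbf d\|_2$. Multiplying by $D_k$, summing and taking expectations proves point 1.

For point 2, let $n\ge2K$ and define

$$p=(1-\varepsilon)e_0+\varepsilon e_L,\qquad q=(1-\varepsilon\sqrt M)e_0+\varepsilon\sqrt M\,e_1 .$$

By Theorem 1, it suffices to find a bad non-increasing tuple for each linear order on $\{p,q,e_0\}$. If $e_0>p$, the tuple $(e_0,\dots,e_0,p)$ has $G=0<G^*$, and the same argument applies to $q$. So assume that $e_0$ is last.

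If $p>q$, take $K$ copies of $p$, then $K$ copies of $q$, then copies of $e_0$. A sole relevant item at rank $k$ yields NDCG $D_k$. Hence

$$G=\varepsilon\bar D+O(\varepsilon^2),\qquad G^*\ge\varepsilon\sqrt M\bar D-O(\varepsilon^2),$$

with constants independent of $n$. Fix $\varepsilon$ small enough to make this tuple bad.

If $q>p$, take $K$ copies of $q$ followed by $n-K$ copies of $p$. As $n\to\infty$, we have $Z=M\bar D$ with probability tending to one. So $G\to\varepsilon/\sqrt M$, while ranking the copies of $p$ first gives a value tending to $\varepsilon$. This tuple is bad for large $n$. □

*Proof of Lemma 7* Condition on all grades except $Y_i$ and $Y_j$. Write $Z(x,x')$ for the normalizer when these two entries have real gains $x,x'\ge0$, and put $h(x)=Z(x,0)$. The normalizer is a symmetric, non-decreasing and sublinear function of the gain vector, and $D_1=1$. It follows that $h$ is non-decreasing, $h(x)/x$ is non-increasing, $h(x)\ge x$, and

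$$\max\{h(x),h(x')\}\le Z(x,x')\le h(x)+x' .$$

Let $\beta=\max_{t\in[1,M]}\sqrt t/h(t)$, which is at most $1$. For $x,t\in[1,M]$ we have $h(x)/h(t)\le\max\{1,x/t\}\le\sqrt{Mx/t}$. Therefore

$$\sqrt x\le\beta h(x)\le\sqrt{Mx}\qquad(1\le x\le M).\tag{4}$$

We claim that, for $x,x'\in\{0\}\cup[1,M]$,

$$\frac{\sqrt M\,x-x'}{Z(x,x')}\ge\beta\big(\sqrt x-\sqrt{x'}\big).\tag{5}$$

Both sides vanish if $x=x'=0$.

If $x\ge x'$ and $x\ge1$, put $t=\sqrt{x'/x}$. Then $Z(x,x')\le h(x)(1+t^2)$, and (4) gives

$$\beta Z(x,x')\big(\sqrt x-\sqrt{x'}\big)\le\sqrt M\,x(1+t^2)(1-t)\le\sqrt M\,x(1-t^2)\le\sqrt M\,x-x' .$$

If $x<x'$, then $\beta Z(x,x')\ge\sqrt{x'}$ by (4). Since $x=0$ or $x'\le Mx$,

$$\beta Z(x,x')\big(\sqrt{x'}-\sqrt x\big)\ge x'-\sqrt{xx'}\ge x'-\sqrt M\,x .$$

This proves (5). The number $\beta$ depends only on the other grades, which are independent of $(Y_i,Y_j)$. Taking expectations gives the lemma with $\beta_{ij}=\mathbb E[\beta]$. □

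The loss is also large in absolute terms on short lists. Take $L=4$, $K=1$, $n=25$, $p=\frac7{11}e_0+\frac4{11}e_4$ and $q=e_1$.

- The tuple $(p,q,e_0,\dots,e_0)$ has regret $\frac{49}{165}$.
- The tuple $(q,p,\dots,p)$ has regret $\frac{49}{165}-\frac{14}{15}(\frac7{11})^{24}$.
- An order in which $e_0$ is not last has a non-increasing tuple of regret at least $\frac4{11}$.

By Theorem 1, no convex loss has the guarantee $(1,\,0.29)$ for NDCG@1 with five grades and 25 items.

### 5.3. Lists of Independent and Identically Distributed Items

The problems of Lemma 3 have strongly correlated items. The inconsistency for the NDCG does not depend on this.

**Theorem 8** *Let $n\ge3$, $L\ge2$ and $K\ge1$. No convex loss is consistent for the NDCG, even on the problems in which $X_1,\dots,X_n$ are i.i.d.*

*Proof* Suppose that $\Psi$ is consistent on these problems. For small $\varepsilon>0$ and $\theta\in[0,2]$, let $P_\theta$ have i.i.d. lists over two equiprobable items with laws

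$$p=e_0+\theta\varepsilon(e_1-e_0),\qquad q=e_0+\varepsilon(e_2-e_0).$$

Since $S_k(a,b;\mathbf y)=\delta_k(g(a)-g(b))/Z(a,b,\mathbf y)$, we can write $S_k(p,q;\mathbf z)=\delta_k\kappa(\mathbf z)$, where $\kappa$ is symmetric and multilinear. Uniformly in $\theta$,

$$\kappa(\mathbf y)=\varepsilon\Big(\frac{\theta}{Z(1,0,\mathbf y)}-\frac3{Z(2,0,\mathbf y)}\Big)+O(\varepsilon^2)\qquad(\mathbf y\in\mathcal Y^{n-2}).\tag{6}$$

In particular, $\kappa(\mathbf z)=\varepsilon(\theta-1)+O(\varepsilon^2)$ when all entries of $\mathbf z$ lie on the segment $[p,q]$. Because $\delta_1>0$, optimal scores put $q$ strictly first at $\theta=0$, and $p$ strictly first at $\theta=2$.

By Lemma 2 and consistency, the regularized minimizers do the same for all small $\lambda$. They are continuous in $\theta$, so they tie the two items at some $\theta_\lambda$. Let $\theta$ be a limit point of $\theta_\lambda$ as $\lambda\to0$. By Lemma 2, $P_\theta$ has a minimizing sequence of constant functions.

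Split each item into $N$ equiprobable copies, keeping the lists i.i.d. Averaging scores over copies does not increase the risk, by Jensen's inequality, so the constant functions remain minimizing. Small perturbations of them induce any prescribed linear order on the $2N$ items. By consistency, all these orders have the same value.

Consider an order that starts with $i$ copies of $p$ and $j$ copies of $q$, followed by one more copy of each, where $0\le i,j<N$. Exchange these last two items. Only lists containing both are affected, and those in which they fill at least three entries have probability $O(N^{-3})$. With $h=(ip+jq)/(2N)$ and $\bar p=(p+q)/2$, the difference in value is

$$\frac{n(n-1)}{4N^2}W(h)+O(N^{-3}),\qquad W(h)=\sum_{k=1}^{n-1}\binom{n-2}{k-1}\delta_k\,\kappa\big(h^{[k-1]},(\bar p-h)^{[n-1-k]}\big).$$

Here $z^{[r]}$ stands for $r$ arguments equal to $z$. Letting $N\to\infty$, we find that the polynomial $W(\alpha p+\alpha' q)$ vanishes for all $\alpha,\alpha'\in[0,\frac12]$.

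Its linear part is $(n-2)(\delta_2-\delta_1)\kappa(h,\bar p^{[n-3]})$. One checks that $\delta_1\ne\delta_2$ in each of the cases $K=1$, $K=2$ and $K\ge3$. Hence

$$\kappa(p,\bar p^{[n-3]})=\kappa(q,\bar p^{[n-3]})=0 .$$

This forces $\theta=1+O(\varepsilon)$, so that $p-q=\varepsilon(e_1-e_2)+O(\varepsilon^2)$. By (6),

$$0=\kappa(p-q,\bar p^{[n-3]})=\varepsilon^2\Big(\frac2{1+D_2}-\frac4{3+D_2}\Big)+O(\varepsilon^3).$$

The bracket is positive because $D_2<1$. This is a contradiction for small $\varepsilon$. □

### 5.4. Dependent Grades

Finally, allow the grades of a list to have any joint law with marginals $\eta(X_i)$. Then only metrics of DCG type remain.

**Theorem 9** *A monotone metric has a convex loss that is consistent on all such problems if and only if*

$$G(\mathbf y)=G_0(\mathbf y)+\sum_kb_k\,u(y_k)$$

*for a symmetric function $G_0$, a function $u$ of the grade, and numbers $b_1\ge\dots\ge b_n$.*

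*Proof* For such a metric, sorting by $u(\eta(x))$ is Bayes-optimal, so least-squares regression on $u(Y_i)$ is consistent.

Conversely, neither Lemma 3 nor the implication 1 ⇒ 2 of Theorem 4 uses independence. So $\mathcal V^*=\mathcal V^B$ on all the problems considered here. Take a single item with the uniform grade law, and any joint law with uniform marginals. Then $\mathcal V^*$ is the average of $\mathbb E[G(\mathbf Y^\pi)]$ over $\pi$, and $\mathcal V^B$ is its maximum. These expectations are therefore all equal.

Let $\bar G$ be the average of $G$ over permutations. We have shown that $G-\bar G$ has mean zero under every law with uniform marginals. By perturbing the uniform law on $\mathcal Y^n$, we see that it is orthogonal to every signed measure with zero marginals. Hence $G-\bar G=\sum_k\phi_k(y_k)$ for some functions $\phi_k$.

It follows that $S_k(a,0;\mathbf y)=(\phi_k-\phi_{k+1})(a)-(\phi_k-\phi_{k+1})(0)$. By Theorem 4, this equals $c_ku(a)$, with $c_k\ge0$ and one function $u$ common to all $k$. Thus $\phi_k=\phi_n+b_ku+\text{const}$, where $b_k=\sum_{j=k}^{n-1}c_j$. The terms $\bar G$ and $\sum_k\phi_n(y_k)$, together with the constants, form $G_0$. □

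## 6. Conclusion

With item-wise scores and conditionally independent grades, no convex loss on lists has a better worst-case guarantee than index rules. For monotone metrics, exact consistency is decided by the factorization (1). The graded NDCG fails it, and for a fixed cutoff and long lists, regression on the square root of the gain attains the best possible ratio.

These are worst-case statements, and they leave room for listwise losses to do better on particular distributions. Two questions remain open: the best ratio for the untruncated NDCG, and the characterization of all metrics when only i.i.d. lists are allowed.
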